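\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\ep}{\varepsilon}
\newcommand{\op}{\operatorname}
\numberwithin{equation}{section}

\begin{document}

\title{The exceptional set of the Lorentzian Lasry-Lions theorem for Lipschitz data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Metsch's Lorentzian Lasry-Lions theorem applies where the forward Lax-Oleinik evolution $Tu$ is locally semiconcave with future timelike superdifferentials. For locally Lipschitz $u$, and in the interior of the set where $Tu$ is finite, we determine how large the set $\Sigma_t$ of the remaining points at time $t$ can be. On every $n$-dimensional globally hyperbolic spacetime, $\op{dist}(\cdot,\Sigma_t)^{-1/2}$ is locally integrable there, so that $\mathcal H^{n-1/2}(\Sigma_t)=0$. Our main construction shows that this bound is optimal. For every $n\geq2$ it gives a timelike incomplete globally hyperbolic spacetime and a smooth $u$ with timelike gradient for which, at every time $t>0$, both the hypothesis and the conclusion of the theorem fail on a set of Hausdorff dimension $n-\frac12$. Incompleteness is necessary for this. The same sharp bound holds for the non-Lipschitz set of a finite cosmological time function on a globally hyperbolic spacetime.
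\end{abstract}

\tableofcontents

\section{Introduction}

Lasry and Lions \cite{LL} showed that a bounded function on a Hilbert space becomes $C^{1,1}$ after an inf-convolution $T_t$ with the kernel $|x-y|^2/2t$, followed by a sup-convolution $\hat T_s$ with $s<t$. Bernard \cite{Bernard} replaced the kernel by the minimal action of a Tonelli Lagrangian on a compact manifold, at the price of taking $s$ small. Local versions on non-compact manifolds appear in \cite{FFR,CCF}.

In these settings the regularization works at every point, because the first step already produces a locally semiconcave function. By a theorem of Fathi \cite{Fathi}, the finiteness of one value $T_{t_1}u(y_1)$ makes $Tu$ locally semiconcave on all of $(0,t_1)\times M$.

Metsch \cite{Metsch} recently proved a Lasry-Lions theorem on globally hyperbolic spacetimes. Fathi's theorem is false in that setting, so the semiconcavity of $Tu$ becomes a hypothesis, together with a condition on the superdifferentials. In \cite[Theorem 4.2]{Metsch} both are verified at the interior points of calibrated timelike geodesics, for data which equal $+\infty$ off a causally compact set. Section 1.2 of that paper points out the lack of any other substitute for Fathi's theorem.

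We ask how far the Lorentzian theorem can be pushed without its hypothesis. Rough data can pass their own singularities on to $T_tu$, so we consider locally Lipschitz data. Then every point where $T_tu$ fails to be Lipschitz has been created by the evolution. We show that such points do occur, even for smooth data, and we find the maximal size of the set they form. Its codimension is $\frac12$, whatever the exponent $p\in(0,1)$ of the Lagrangian.

\subsection{Setting and results}

Let $(M,g)$ be a smooth globally hyperbolic spacetime of dimension $n\geq 2$ and signature $(-,+,\dots,+)$, with time separation $\ell$. Fix $0<p<1$ and a complete Riemannian metric $h$ with distance $d_h$. We write $x\leq y$ for $y\in J^+(x)$, which includes $x=y$, and $x\ll y$ for $y\in I^+(x)$. The two Lax-Oleinik semigroups of the Lagrangian $-|v|_g^p$ are
\begin{align*}
T_tu(y)&=\inf_{x\leq y}\bigl(u(x)-t^{1-p}\ell(x,y)^p\bigr),\\
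\hat T_su(y)&=\sup_{z\geq y}\bigl(u(z)+s^{1-p}\ell(y,z)^p\bigr).
\end{align*}
We write $Tu(t,y)=T_tu(y)$.

\begin{definition}[Admissible points and exceptional set]
Let $\D\subseteq(0,\infty)\times M$ be the interior of the set where $Tu$ is finite, and let $\D_t:=\{y\mid (t,y)\in\D\}$. A point $(t,y)\in\D$ is \emph{admissible} if $Tu$ is locally semiconcave near $(t,y)$ and every superdifferential of $T_tu$ at $y$ equals $g(X,\cdot)$ for a future timelike vector $X$. The \emph{exceptional set} is
\[
\Sigma_t=\Sigma_t(u):=\{y\in\D_t\mid (t,y)\text{ is not admissible}\}.
\]
\end{definition}

Admissibility is the hypothesis of \cite[Theorem 1.1]{Metsch} for a single function $u$. That theorem gives, at every admissible point $(t,y)$, a neighbourhood $O$ of $y$ and $s_0>0$ such that
\begin{align}
\hat T_s\circ T_tu\in C^{1,1}_{loc}(O)\quad\text{for all }s\in(0,s_0].\label{LLprop}
\end{align}
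We say that the \emph{regularization fails at $(t,y)$} if no such $O$ and $s_0$ exist. Our first result bounds the exceptional set.

\begin{theorem}[Size of the exceptional set]\label{size}
Let $u:M\to\R$ be locally Lipschitz and let $t>0$.
\begin{enumerate}[(i)]
\item $\Sigma_t$ consists of the points of $\D_t$ near which $T_tu$ is not Lipschitz. It is closed in $\D_t$, and it is a union of past inextendible null geodesics.
\item We have
\begin{align}
d_h(\cdot,\Sigma_t)^{-1/2}\in L^1_{loc}(\D_t).\label{integr}
\end{align}
In particular, $\mathcal H^{n-1/2}(\Sigma_t)=0$.
\end{enumerate}
\end{theorem}

Our main result is a converse. For a compact family of parallel null lines in dimension two, \eqref{integr} is the only obstruction to being exceptional.

\begin{theorem}[Prescribed exceptional sets]\label{example}
Let $E\subseteq(0,1)$ be a non-empty compact set with
\begin{align}
\int_0^1\op{dist}(U,E)^{-1/2}\,dU<\infty.\label{gap}
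\end{align}
Then the square $M=(0,1)^2$ carries a smooth globally hyperbolic metric $g=-\Omega^2\,dU\,dV$, with bounded time separation, which has the following property. For every $u:M\to\R$ that is Lipschitz for the Euclidean distance, and for every $t>0$, there is $b\in(0,1)$ such that:
\begin{enumerate}[(i)]
\item $\D_t=M$ and $E\times(0,b]\subseteq\Sigma_t(u)\subseteq E\times(0,1)$.
\item If $O$ is an open set that meets $E\times(0,b]$, then there is $s_O>0$ such that, for all $s\in(0,s_O]$, the bounded function $\hat T_s\circ T_tu$ is not locally Lipschitz on $O$.
\end{enumerate}
\end{theorem}

By Theorem \ref{size}, the inclusion $E\times(0,b]\subseteq\Sigma_t(u)$ forces \eqref{gap}, for any globally hyperbolic metric on the square and any locally Lipschitz $u$. So \eqref{gap} characterizes the compact sets $E$ which can occur. It says that $E$ is Lebesgue negligible and that $\sum|J|^{1/2}<\infty$, where $J$ runs through the components of $(0,1)\setminus E$.

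\begin{corollary}[The sharp dimension]\label{dimension}
For every $n\geq2$ there are an $n$-dimensional globally hyperbolic spacetime and a smooth function $u$ on it, with future timelike gradient and with $Tu$ finite everywhere, such that the following holds for all $t>0$. Both $\Sigma_t$ and the set of $y$ for which the regularization fails at $(t,y)$ have Hausdorff dimension $n-\frac12$.
\end{corollary}

The datum $u=0$ is already of interest. Indeed, $T_t0=-t^{1-p}\tau^p$, where $\tau(y):=\sup_{x\leq y}\ell(x,y)$ is the cosmological time function. Andersson, Galloway and Howard \cite{AGH} proved that $\tau$ is locally Lipschitz, and twice differentiable almost everywhere, if it is finite and tends to $0$ along all past inextendible causal curves. Without the second condition we obtain the following.

\begin{corollary}[Cosmological time]\label{cosmo}
Suppose that the cosmological time function of a globally hyperbolic spacetime is finite. Then it is locally semiconvex outside a closed set $\Sigma$ with $d_h(\cdot,\Sigma)^{-1/2}\in L^1_{loc}(M)$ and $\mathcal H^{n-1/2}(\Sigma)=0$. For every $n\geq2$ there is an example in which the points near which $\tau$ is not Lipschitz form a set of dimension $n-\frac12$.
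\end{corollary}

Our examples are timelike incomplete, and they have to be. A \emph{past timelike ray} is a past inextendible timelike geodesic, issuing from a point of $M$, all of whose segments are maximizing.

\begin{proposition}[Complete spacetimes]\label{complete}
Suppose that every past timelike ray has infinite length, as is the case if $(M,g)$ is past timelike geodesically complete. If $u$ is locally Lipschitz, then $\Sigma_t=\emptyset$ for all $t>0$. In particular, if $T_{t_1}u(y_1)$ is finite, then all points of $(0,t_1)\times I^-(y_1)$ are admissible.
\end{proposition}

\subsection{Discussion}

(1) Apart from \cite{Metsch}, the closest earlier work is \cite{Metsch2}. After time reversal, its Corollary 4.2 concerns arbitrary data equal to $+\infty$ off a causally compact set $A$. It shows that $T_1u$ is locally semiconcave near almost every point outside $A$ in the interior of its domain. Example 3.2 of that paper shows that data which are finite at only two points can produce discontinuities, and that optimal points can be unbounded in the absence of causal compactness. Gigli, Rott and Zanardini \cite{GRZ} study the semigroup for steep data, with the optimization restricted to a compact set. In our situation the exceptional set is caused entirely by almost optimal points escaping to infinity (Lemma \ref{escape}), which the compactness assumptions in these positive results exclude. I know of no earlier bound on the dimension of this set, and of no earlier example with smooth data.
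\medskip

\noindent(2) Two ideas in the proof of Theorem \ref{size} have well-known sources. Part (i) adapts the timelike co-ray condition for Busemann functions \cite{Eschenburg,GH}: regularity holds as long as the limits of almost maximizing geodesics stay timelike. For recent work on that condition and its failure, see \cite{GMO,Minguzzi}. The square root growth of $\ell$ at the light cone was used by Kell and Suhr \cite{KS}, and then in \cite{Metsch2}, to show that sets related to null transport are negligible. To obtain \eqref{integr}, we turn this growth into a pointwise lower bound for the derivative near $\Sigma_t$ (Lemma \ref{pointwise}). The resulting sum over gaps is familiar from the description of sets of critical values by Bates and Norton \cite{BN}.

Proposition \ref{complete} is a short consequence of Lemma \ref{escape} and the Hopf-Rinow theorem of Heidenreich and Lange \cite{HL}.
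\medskip

\noindent(3) The metric in Theorem \ref{example} is flat outside a sequence of thin timelike channels, which accumulate at the null edge $V=0$ of the square. In the limit this edge behaves like a curve with length element $f(U)\,dU$, where $f\geq\op{dist}(\cdot,E)^{-1/2}$. Consider a long curve that ends at $(e,V)$ with $e\in E$. If it leaves the edge at $U=e-r$, it gains about $\sqrt{rV}$ in the interior and loses at least $2\sqrt r$ on the edge. So it does best to follow the edge up to $U=e$ and to finish along a null line. Condition \eqref{gap} allows the edge to have finite total length.
\medskip

\noindent(4) The number $s_O$ in Theorem \ref{example} depends on $O$. This is enough to contradict \eqref{LLprop}, but we make no claim about the dimension of the singular set of $\hat T_s\circ T_tu$ for one fixed $s$. We also impose no curvature condition. I do not know whether the strong energy condition forces $\Sigma_t=\emptyset$ for locally Lipschitz data.

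\subsection{Plan of the paper}

Section \ref{prelim} collects local estimates for the time separation and for almost optimal points. Section \ref{exceptional} describes the exceptional set in terms of null rays and proves Theorem \ref{size} and Proposition \ref{complete}. Section \ref{construction} contains the construction for Theorem \ref{example}, followed by the proofs of the two corollaries.

\section{Preliminaries}\label{prelim}

We use the following standard consequences of global hyperbolicity \cite{BEE,ONeill}. The function $\ell$ is finite and continuous, and it satisfies the reverse triangle inequality. The relation $\ll$ is open, $\leq$ is closed, and $J^-(y)=\overline{I^-(y)}$. Causally related points are joined by a maximizing geodesic. The set $J^+(K)\cap J^-(K')$ is compact for compact $K,K'$, and no past inextendible causal curve stays in a compact set. Every point has arbitrarily small causally convex neighbourhoods.

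\subsection{The time separation near a point}

Let $S\subseteq TM$ be the set of future causal vectors with $|v|_h=1$. It is compact over compact subsets of $M$. For $v\in S_y$, let
\[
\gamma_v(\lambda):=\exp_y(-\lambda v),\qquad 0\leq\lambda<\lambda_v,
\]
be the maximally extended past directed geodesic. Suppose $x\leq y$ and $x\neq y$. We call $v\in S_y$ a \emph{direction of $(x,y)$} if $x=\gamma_v(\lambda)$ and $\ell(x,y)=\lambda|v|_g$ for some $\lambda>0$. Each maximizing geodesic from $x$ to $y$ provides a direction.

\begin{lemma}[Squared distance functions]\label{local}
Let $O$ be an open neighbourhood of $y_0\in M$. There are $\rho,a,A>0$ and an open coordinate cube $W\subseteq O$ centred at $y_0$, on which $\partial_0$ is future timelike, with the following property. For $y\in W$ and $v\in S_y$, the geodesic $\gamma_v$ is defined on $[0,\rho]$ and maps this interval into $O$. Moreover, with $q_v:=\gamma_v(\rho)$, there is a smooth function $\sigma_v:W\to\R$, depending continuously on $v$, such that:
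\begin{enumerate}[(i)]
\item $\sigma_v(y)=\rho^2|v|_g^2$. If $\sigma_v(z)\geq0$, then $q_v\leq z$ and $\ell(q_v,z)=\sqrt{\sigma_v(z)}$.
\item $\partial_0\sigma_v\geq a$ and $|\sigma_v|+|D\sigma_v|+|D^2\sigma_v|\leq A$ on $W$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $O$ is causally convex and precompact in a convex normal neighbourhood $N$, which carries coordinates with $\partial_0$ future timelike. Choose $\rho$ such that $\gamma_v([0,\rho])\subseteq O$ for all $v\in S$ with base point near $y_0$. Using the exponential map of $N$, put
\[
\sigma_v(z):=-g(\exp_z^{-1}q_v,\exp_z^{-1}q_v).
\]
The Gauss lemma gives $\partial_0\sigma_v(z)=2g(\exp_z^{-1}q_v,\partial_0)$. For $z=y=y_0$ this equals $-2\rho\, g(v,\partial_0)>0$. Since $S_{y_0}$ is compact, (ii) holds on a small cube $W$.

If $\sigma_v(z)\geq0$, then $\exp_z^{-1}q_v$ is causal, and it is past directed because $\partial_0\sigma_v(z)>0$. All causal curves from $q_v$ to $z$ stay in $O\subseteq N$, and the geodesic of $N$ is the longest causal curve in $N$ between these points. This proves (i).
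\end{proof}

Put $\theta:=a/(2A)\leq\frac12$ and
\[
\Gamma:=\{(\xi^0,\xi')\in\R\times\R^{n-1}\mid|\xi'|<\theta\xi^0\}.
\]
Integrating (ii) along a segment shows that each of the functions $\sigma_v$ satisfies
\begin{align}
\frac a2(z^0-y^0)\leq\sigma_v(z)-\sigma_v(y)\leq2A(z^0-y^0)\quad\text{if }y,z\in W,\ z-y\in\Gamma.\label{cone}
\end{align}
Here $y$ need not be the base point of $v$.

\subsection{The evolution of a locally Lipschitz function}

\textbf{From now on}, $u:M\to\R$ is locally Lipschitz. To work with increasing functions, we set
\begin{gather*}
\Phi_t(x,y):=-u(x)+t^{1-p}\ell(x,y)^p,\\
w(t,y):=-T_tu(y)=\sup_{x\leq y}\Phi_t(x,y)\in(-\infty,\infty].
\end{gather*}
A point $x\leq y$ is \emph{$\ep$-optimal} for $(t,y)\in\D$ if $\Phi_t(x,y)\geq w(t,y)-\ep$. It is \emph{optimal} if this holds with $\ep=0$.

\begin{lemma}[Almost optimal points]\label{basic}
\begin{enumerate}[(i)]
\item The function $w$ is lower semicontinuous, and it is non-decreasing in $t$ and along future causal curves. It is locally bounded on $\D$. The set $\D$ is the union of the sets $(0,t_1)\times I^-(y_1)$ with $w(t_1,y_1)<\infty$.
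\item If $x$ is optimal for $(t,y)\in\D$, then $\ell(x,y)>0$.
\item Let $Q\subseteq\D$ be compact. There are $B,\ep,\delta>0$ such that $\ell(x,y)\leq B$ and $d_h(x,y)\geq\delta$ whenever $x$ is $\ep$-optimal for $(t,y)\in Q$.
\item For such $Q$, there is $c>0$ with
\[
w(t,z)\geq w(t,y)+c\,\ell(y,z)\quad\text{whenever }(t,y),(t,z)\in Q,\ y\leq z.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $\Phi$ is continuous, the supremum may be taken over $x\ll y$. This is an open condition, so $w$ is lower semicontinuous. Monotonicity follows from the reverse triangle inequality. In particular,
\[
-u(y)\leq w(t,y)\leq w(t_1,y_1)\quad\text{on }(0,t_1)\times I^-(y_1).
\]
Every point of $\D$ lies in such a set with $w(t_1,y_1)<\infty$, and the other assertions follow.

(ii) Suppose $\ell(x,y)=0$. Let $x_r$ be the point at proper time $r$ before $x$ on a fixed timelike geodesic. Then $\ell(x_r,y)\geq r$. Since $u$ is Lipschitz near $x$ and $p<1$, for small $r>0$ we get
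\[
\Phi_t(x_r,y)\geq-u(x)-Cr+t^{1-p}r^p>\Phi_t(x,y),
\]
a contradiction. (Compare \cite[Lemma 3.5]{Metsch}.)

(iii) Fix a point of $Q$ and choose $(t_1,y_1)$ for it as in (i). If $x$ is $1$-optimal for a nearby point $(t,y)$, then
\[
w(t_1,y_1)\geq\Phi_{t_1}(x,y)\geq-u(y)-1+(t_1^{1-p}-t^{1-p})\,\ell(x,y)^p.
\]
By compactness this gives $B$. Suppose that no $\ep$ and $\delta$ work. Then there are $(t_k,y_k)\to(t,y)$ in $Q$ and $\frac1k$-optimal points $x_k\to y$. Lower semicontinuity gives $w(t,y)\leq\Phi_t(y,y)$, which contradicts (ii).

(iv) Let $B'$ bound $\ell$ on the projection of $Q$ to $M$. If $x$ is $\ep'$-optimal for $(t,y)$ with $\ep'\leq\ep$, then
\begin{align*}
w(t,z)&\geq-u(x)+t^{1-p}\bigl(\ell(x,y)+\ell(y,z)\bigr)^p\\
&\geq w(t,y)-\ep'+p\,t^{1-p}(B+B')^{p-1}\ell(y,z).
\end{align*}
Now let $\ep'\to0$.
\end{proof}

\begin{remark}[The local framework]\label{frame}
Given $(t_0,y_0)\in\D$, we make the following choices, in this order. We take a compact neighbourhood $Q=I\times K\subseteq\D$ of $(t_0,y_0)$, with $I$ an interval, and the constants $B,\ep,\delta,c$ of Lemma \ref{basic}. We take an open neighbourhood $O\subseteq K$ of $y_0$ of diameter less than $\delta$. Finally we take $\rho,a,A,W$ from Lemma \ref{local}.

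Let $x$ be $\ep$-optimal for $(t,y)\in I\times W$, and let $v$ be a direction of $(x,y)$. Since $x\notin O$, the maximizing geodesic passes through $q_v$. Put $l:=\ell(x,q_v)\in[0,B]$. The reverse triangle inequality gives
\begin{align}
w(t',z)\geq-u(x)+(t')^{1-p}\bigl(l+\sqrt{\sigma_v(z)}\bigr)^p\label{support}
\end{align}
for all $t'>0$ and all $z\in W$ with $\sigma_v(z)\geq0$. At $(t',z)=(t,y)$ the right-hand side equals $\Phi_t(x,y)$.
\end{remark}

\section{The exceptional set}\label{exceptional}

\subsection{Critical rays}

\begin{definition}[Critical ray]
Let $(t,y)\in\D$, and let $v\in S_y$ be null. We call $\gamma_v$ a \emph{critical ray} at $(t,y)$ if
\[
w(t,z)\geq w(t,y)\quad\text{for all }z\in I^+(\gamma_v).
\]
\end{definition}

\begin{lemma}[Square root growth]\label{growth}
In the framework of Remark \ref{frame}, suppose that there is a critical ray at $(t,y)\in I\times W$. Then, with $c_1:=c\sqrt{a/2}$,
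\[
w(t,z)\geq w(t,y)+c_1\sqrt{z^0-y^0}\quad\text{for all }z\in W\cap(y+\Gamma).
\]
\end{lemma}

\begin{proof}
Let $\gamma_v$ be the ray. We have $\sigma_v(y)=0$, so \eqref{cone} gives $\ell(q_v,z)^2\geq\frac a2(z^0-y^0)>0$. For $q\in O$ with $q_v\ll q\ll z$, Lemma \ref{basic}(iv) and the definition of a critical ray yield
\[
w(t,z)\geq w(t,q)+c\,\ell(q,z)\geq w(t,y)+c\,\ell(q,z).
\]
Let $q\to q_v$.
\end{proof}

\begin{lemma}[Escape to infinity]\label{escape}
Suppose that $(t_0,y_0)\in\D$ is not admissible. Then there is a critical ray at $(t_0,y_0)$. Moreover, there are $(t_k,y_k)\to(t_0,y_0)$ and $\frac1k$-optimal points $x_k$ for $(t_k,y_k)$ such that no compact set contains the sequence $(x_k)$.
\end{lemma}

\begin{proof}
We work in the framework of Remark \ref{frame}.
\medskip

\noindent\textbf{Claim:} There are $(t_k,y_k)\to(t_0,y_0)$, $\frac1k$-optimal points $x_k$, and directions $v_k$ of $(x_k,y_k)$ with $|v_k|_g\to0$.
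\medskip

\noindent\textbf{Proof of claim:} Suppose not. After shrinking $I$, $W$ and $\ep$, there is then $\mu>0$ such that $|v|_g\geq\mu$ for all the directions $v$ occurring in \eqref{support}. By Lemma \ref{local}, we may shrink $W$ further so that $\sigma_v\geq\rho^2\mu^2/2$ on $W$ for all these $v$. The right-hand sides of \eqref{support} are now defined on $I\times W$ and have uniformly bounded second derivatives there. Their supremum is $w$. Hence $Tu=-w$ is semiconcave near $(t_0,y_0)$.

Let $g(X,\cdot)$ be a superdifferential of $T_{t_0}u$ at $y_0$, and let $\xi\in T_{y_0}M$ be future timelike. Apply Lemma \ref{basic}(iv) to the points $\exp_{y_0}(-r\xi)\leq y_0$ and let $r\downarrow0$. This gives
\[
-g(X,\xi)\geq c\,|\xi|_g.
\]
Thus $X$ is future causal and non-zero. If $X$ were null, then for $\xi=X+r\partial_0$ the left-hand side would be $O(r)$, while the right-hand side would be of order $\sqrt r$. So $X$ is timelike and $(t_0,y_0)$ is admissible, a contradiction.\hfill\checkmark
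\medskip

Write $x_k=\gamma_{v_k}(\lambda_k)$ with $\ell(x_k,y_k)=\lambda_k|v_k|_g$. Along a subsequence, $v_k$ converges to a null vector $v\in S_{y_0}$, and $\lambda_k\to\lambda_\infty\in[0,\infty]$.

Suppose that $\lambda_\infty<\lambda_v$. Then $x_k\to x:=\gamma_v(\lambda_\infty)$ and $\ell(x,y_0)=\lim\lambda_k|v_k|_g=0$. By lower semicontinuity $x$ is optimal for $(t_0,y_0)$, contradicting Lemma \ref{basic}(ii). Hence $\lambda_\infty\geq\lambda_v$.

Let $\lambda<\lambda_v$ and $z\gg\gamma_v(\lambda)$. For large $k$ we have $\lambda<\lambda_k$ and $x_k\leq\gamma_{v_k}(\lambda)\ll z$. Therefore
\[
\ell(x_k,z)\geq\ell(x_k,y_k)-\lambda|v_k|_g.
\]
Since $\ell(x_k,y_k)\leq B$ and $|v_k|_g\to0$, it follows that
\[
w(t_0,z)\geq\liminf_{k\to\infty}\Phi_{t_0}(x_k,z)\geq\liminf_{k\to\infty}\Phi_{t_k}(x_k,y_k)\geq w(t_0,y_0).
\]
So $\gamma_v$ is a critical ray.

Finally, suppose that a compact set $K'$ contains all $x_k$. Letting $k\to\infty$ in $x_k\leq\gamma_{v_k}(\lambda)$ shows that $\gamma_v$ stays in the compact set $J^+(K')\cap J^-(y_0)$. This is impossible.
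\end{proof}

\begin{corollary}[Characterization of exceptional points]\label{char}
For $(t,y)\in\D$ the following are equivalent:
\begin{enumerate}[(a)]
\item $y\in\Sigma_t$.
\item There is a critical ray at $(t,y)$.
\item $T_tu$ is not Lipschitz on any neighbourhood of $y$.
\end{enumerate}
\end{corollary}

\begin{proof}
Lemma \ref{escape} shows that (a) implies (b), and Lemma \ref{growth} shows that (b) implies (c). Locally semiconcave functions are locally Lipschitz, so (c) implies (a).
\end{proof}

\begin{proof}[Proof of Proposition \ref{complete}]
We use the time dual of the main theorem of \cite{HL}: if all past timelike rays of a smooth globally hyperbolic spacetime have infinite length, then $\{x\leq q\mid\ell(x,z)\leq B'\}$ is compact for all $q\ll z$ and $B'\geq0$.

Suppose that $y_0\in\Sigma_{t_0}$, and take $t_k,y_k,x_k$ from Lemma \ref{escape}. Choose $y_0\ll q\ll z$ with $w(t_0,z)<\infty$. For large $k$ we have $x_k\leq q$ and
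\[
-u(x_k)\geq w(t_k,y_k)-1-t_k^{1-p}B^p,
\]
so $-u(x_k)$ is bounded below. Since $\Phi_{t_0}(x_k,z)\leq w(t_0,z)$, the numbers $\ell(x_k,z)$ are bounded. Hence $(x_k)$ stays in a compact set, a contradiction. The last assertion follows from Lemma \ref{basic}(i).
\end{proof}

\subsection{Proof of Theorem \ref{size}}

Lemma \ref{growth} says that, at height $r$ above an exceptional point, the slope of $w$ has been of order at least $r^{-1/2}$ on average. We need this bound at every point. In the cube $W$, let $e_0$ be the first basis vector and put
\[
D_+w(t,z):=\liminf_{\lambda\downarrow0}\frac{w(t,z+\lambda e_0)-w(t,z)}{\lambda}\in[0,\infty].
\]

\begin{lemma}[Blow-up of the derivative]\label{pointwise}
In the framework of Remark \ref{frame}, fix $t\in I$. There is $c_2>0$ such that
\[
D_+w(t,z)\geq\frac{c_2}{\sqrt{z^0-y^0}}\quad\text{for all }y\in\Sigma_t\cap W\text{ and }z\in W\cap(y+\Gamma).
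\]
\end{lemma}

\begin{proof}
Put $r:=z^0-y^0$. Take $\frac1k$-optimal points $x_k$ for $(t,z)$, directions $v_k$ of $(x_k,z)$, and the corresponding numbers $l_k$ in \eqref{support}. Along a subsequence, $v_k\to v\in S_z$ and $l_k\to l\in[0,B]$. Set
\[
\phi(\sigma):=t^{1-p}(l+\sqrt\sigma)^p,\qquad\sigma_0:=\sigma_v(z)\geq0.
\]
Passing to the limit in \eqref{support}, we obtain
\begin{align}
w(t,z')\geq w(t,z)+\phi(\sigma_v(z'))-\phi(\sigma_0)\quad\text{if }z'\in W,\ \sigma_v(z')>0.\label{limit}
\end{align}
The derivative $\phi'(\sigma)=\frac p2t^{1-p}(l+\sqrt\sigma)^{p-1}\sigma^{-1/2}$ is decreasing, and we put $\phi'(0):=\infty$. With $c_3:=\frac p2t^{1-p}(B+\sqrt A)^{p-1}$ we have
\begin{align}
\phi'(\sigma)\geq c_3\sigma^{-1/2}\quad\text{and}\quad\phi'(\sigma/2)\leq2\phi'(\sigma)\qquad\text{for }0<\sigma\leq A.\label{phi}
\end{align}
Since $\partial_0\sigma_v\geq a$, inequality \eqref{limit} gives $D_+w(t,z)\geq a\,\phi'(\sigma_0)$. It remains to bound $\phi'(\sigma_0)$ from below.

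If $\sigma_0\leq4Ar$, then $\phi'(\sigma_0)\geq c_3(4Ar)^{-1/2}$ by \eqref{phi}.

If $\sigma_0>4Ar$, then \eqref{cone} gives $\sigma_v(y)\geq\sigma_0-2Ar>\sigma_0/2$. We may therefore take $z'=y$ in \eqref{limit}. There is a critical ray at $(t,y)$ by Corollary \ref{char}, so Lemma \ref{growth} yields
\[
c_1\sqrt r\leq w(t,z)-w(t,y)\leq\phi(\sigma_0)-\phi(\sigma_v(y))\leq2Ar\,\phi'(\sigma_0/2)\leq4Ar\,\phi'(\sigma_0).
\]
In both cases $\phi'(\sigma_0)$ is at least a fixed multiple of $r^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{size}]
(i) The description of $\Sigma_t$, and hence its closedness, is contained in Corollary \ref{char}. Let $\gamma_v$ be a critical ray at $(t,y)$, and let $y'$ be a point on it. By Lemma \ref{basic}(i), $(t,y')\in\D$ and $w(t,y')\leq w(t,y)$. So the part of $\gamma_v$ issuing from $y'$ is, up to its parametrization, a critical ray at $(t,y')$. Thus $\gamma_v$ lies in $\Sigma_t$.

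(ii) Fix $y_0\in\D_t$ and use the framework of Remark \ref{frame} at $(t,y_0)$. For $z\in W$ put
\[
R(z):=\inf\{z^0-y^0\mid y\in\Sigma_t\cap W,\ z-y\in\Gamma\}\in[0,\infty].
\]
The sets $\{R<r\}$ are open, and $D_+w(t,\cdot)\geq c_2R^{-1/2}$ by Lemma \ref{pointwise}. On each segment in $W$ parallel to $e_0$, the function $w(t,\cdot)$ is non-decreasing. By Lebesgue's theorem on monotone functions, the integral of $D_+w(t,\cdot)$ over the segment is at most the oscillation of $w(t,\cdot)$ on $W$, which is finite. Tonelli's theorem now gives
\begin{align}
\int_WR^{-1/2}\,dz<\infty.\label{Rint}
\end{align}

Let $d$ be the Euclidean distance to $\Sigma_t\cap W$, and let $W'\Subset W$ be a smaller open cube around $y_0$. Put $m:=1+1/\theta$. If $|z-y|<r$, then $z+mre_0-y$ lies in $\Gamma$, and its first component is less than $(m+1)r$. Hence, for all sufficiently small $r$, translation by $mre_0$ maps $W'\cap\{d<r\}$ into $\{R<(m+1)r\}$. In terms of Lebesgue measure,
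\[
|W'\cap\{d<r\}|\leq|\{R<(m+1)r\}|.
\]
For a measurable function $Y\geq0$ we have $\int Y^{-1/2}=\frac12\int_0^\infty|\{Y<r\}|\,r^{-3/2}\,dr$. So \eqref{Rint} implies $d^{-1/2}\in L^1(W')$. Since $d_h$ and the Euclidean distance are locally comparable, this proves \eqref{integr}.

It follows that
\[
|W'\cap\{d<r\}|\leq\sqrt r\int_{W'\cap\{d<r\}}d^{-1/2}\,dz=o(\sqrt r)\qquad\text{as }r\to0.
\]
A maximal $2r$-separated subset of a given compact subset of $\Sigma_t\cap W'$ therefore has $o(r^{1/2-n})$ points. The balls of radius $2r$ around these points cover that compact set. Hence $\mathcal H^{n-1/2}(\Sigma_t)=0$.
\end{proof}

\section{The example -- Proof of Theorem \ref{example}}\label{construction}

In this section $M=(0,1)^2$, with coordinates $(U,V)$. For a smooth function $\Omega>0$, consider the metric $g=-\Omega^2\,dU\,dV$, time oriented by $\partial_U+\partial_V$. A curve is future causal if $\dot U,\dot V\geq0$, and its length is then
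\[
\int\Omega\sqrt{\dot U\dot V}.
\]
The causal order is the product order, and causal diamonds are compact rectangles. So $g$ is globally hyperbolic. Its inextendible null geodesics are, as sets, the horizontal and the vertical lines of the square.

\subsection{The metric}

The building block is a channel with a prescribed length element along its core. No causal curve should gain much more than this length from it.

\begin{lemma}[Channels]\label{channel}
Let $J\subseteq(0,1)$ be a non-empty open interval, let $\varphi:[0,1]\to[0,\infty)$ be smooth, and let $\ep>0$. There are an increasing affine map $\psi:[0,1]\to J$ and a bounded smooth function $\omega:M\to[0,\infty)$, which vanishes for $V$ outside a compact subset of $J$, with the following property. Along every future causal curve on which $U$ increases from $\alpha$ to $\beta$,
\[
\int\omega\sqrt{\dot U\dot V}\leq\int_\alpha^\beta\varphi\,dU+\ep\sqrt{\beta-\alpha}.
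\]
If the curve runs in the graph $\{V=\psi(U)\}$, the left-hand side equals $\int_\alpha^\beta\varphi\,dU$.
\end{lemma}

\begin{proof}
Take any affine map $\psi:[0,1]\to J$ with slope $\kappa>0$, and put $\xi:=(V-\psi(U))/\kappa$. Let $\chi:\R\to[0,1]$ be smooth and supported in $[-\delta,\delta]$, with $\chi(0)=1$. Define
\[
\omega:=\kappa^{-1/2}\varphi(U)\chi(\xi).
\]
For small $\delta$ this function vanishes where required. The statement about the graph is clear.

Along a future causal curve we have $\dot V/\kappa=\dot U+\dot\xi$. Set
\[
P:=\int\varphi(U)\chi(\xi)\,\dot U\leq\int_\alpha^\beta\varphi\,dU,\qquad P':=\int\varphi(U)\chi(\xi)\,\dot\xi.
\]
The primitive $\int_0^\xi\chi$ is bounded by $\delta$ in absolute value. Integration by parts therefore gives $|P'|\leq C\delta$, where $C:=2\|\varphi\|_\infty+\|\varphi'\|_\infty$. By the Cauchy-Schwarz inequality,
\[
\int\omega\sqrt{\dot U\dot V}\leq\sqrt{P(P+P')}\leq P+\sqrt{C\delta P}\leq\int_\alpha^\beta\varphi\,dU+\sqrt{C\delta\|\varphi\|_\infty}\,\sqrt{\beta-\alpha}.
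\]
It remains to choose $\delta$ small.
\end{proof}

Now let $E$ satisfy \eqref{gap}, and let $(e_j)_{j\geq1}$ be a dense sequence in $E$. Define
\[
f(U):=\op{dist}(U,E)^{-1/2}+\sum_{j\geq1}2^{-j}|U-e_j|^{\frac p2-1},\qquad F(U):=\int_0^Uf.
\]
The sum is needed only for part (ii) of Theorem \ref{example}. The function $f:[0,1]\to[1,\infty]$ is continuous and integrable, and it is finite off $E$. Moreover,
\begin{align}
F(e)-F(U)&\geq2\sqrt{e-U}&&\text{for }e\in E,\ U\leq e,\label{F1}\\
F(U)-F(e_j)&\geq2^{-j}(U-e_j)^{p/2}&&\text{for }U\geq e_j.\label{F2}
\end{align}

For $k\geq2$, choose smooth functions $f_k$ on $[0,1]$ such that
\begin{align}
0\leq f_k\leq(1-3\cdot2^{-k})f\qquad\text{and}\qquad f_k\to f\ \text{ in }L^1(0,1).\label{fk}
\end{align}
For instance, approximate the positive continuous function $(1-3\cdot2^{-k})\min\{f,k\}$ uniformly from below. Apply Lemma \ref{channel} with $J=(4^{-k-1},4^{-k})$, $\varphi=f_k$ and $\ep=2^{-k}$. This gives $\psi_k$ and $\omega_k$, and we define
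\[
\Omega:=1+\sum_{k\geq2}\omega_k.
\]
The sum is locally finite. So $\Omega$ is smooth, and it is bounded on $\{V\geq V_0\}$ for every $V_0>0$.

\begin{proposition}[The time separation]\label{ell}
Let $y=(U,V)\in M$.
\begin{enumerate}[(i)]
\item If $x=(U',V')\leq y$, then
\[
\sqrt{(U-U')(V-V')}\leq\ell(x,y)\leq F(U)-F(U')+8\sqrt{V(U-U')}.
\]
In particular, $\ell\leq F(1)+8$.
\item If in addition $U\in E$ and $V\leq\frac1{16}$, then
\[
\ell(x,y)\leq\bigl(1-\sqrt{V'}\bigr)\bigl(F(U)-F(U')\bigr).
\]
\item If $0<U'\leq U''\leq U$, then there are points $x_k\leq y$ with $x_k\to(U',0)$ and
\[
\liminf_{k\to\infty}\ell(x_k,y)\geq F(U'')-F(U')+\sqrt{V(U-U'')}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
The lower bound in (i) holds because $\Omega\geq1$. For (iii), take $k$ large and start at $x_k:=(U',\psi_k(U'))$. Follow the graph of $\psi_k$ until the first coordinate equals $U''$, and then follow the straight segment to $y$. This curve has length at least
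\[
\int_{U'}^{U''}f_k+\sqrt{(V-4^{-k})(U-U'')},
\]
so (iii) follows from \eqref{fk}.

For the upper bounds, consider the strips $Z_k:=\{4^{-k-1}<V\leq4^{-k}\}$, $k\geq0$, and put $f_0=f_1:=0$. Let $y\in Z_m$ and $x\in Z_{m'}$. A future causal curve from $x$ to $y$ passes through $Z_{m'},Z_{m'-1},\dots,Z_m$ in this order. Suppose that its first coordinate increases from $\alpha_k$ to $\beta_k$ in $Z_k$. The constant term of $\Omega$ contributes at most $2^{-k}\sqrt{\beta_k-\alpha_k}$ to the length in $Z_k$. By Lemma \ref{channel}, the total length is therefore at most
\begin{align}
\sum_{k=m}^{m'}\Bigl(\int_{\alpha_k}^{\beta_k}f_k+2^{1-k}\sqrt{\beta_k-\alpha_k}\Bigr).\label{strips}
\end{align}
Since $f_k\leq f$ and $\sum_{k\geq m}2^{1-k}=4\cdot2^{-m}\leq8\sqrt V$, we obtain (i).

In the situation of (ii) we have $m\geq2$. Put $\nu_k:=F(\beta_k)-F(\alpha_k)$. Since $U\in E$, inequality \eqref{F1} gives
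\[
2\sqrt{\beta_k-\alpha_k}\leq2\sqrt{U-\alpha_k}\leq F(U)-F(\alpha_k)=\sum_{i=m}^k\nu_i.
\]
We insert this and \eqref{fk} into \eqref{strips} and exchange the order of summation. The length is then at most
\[
\sum_{i=m}^{m'}\Bigl(1-3\cdot2^{-i}+\sum_{k\geq i}2^{-k}\Bigr)\nu_i=\sum_{i=m}^{m'}(1-2^{-i})\nu_i\leq(1-2^{-m'})\bigl(F(U)-F(U')\bigr).
\]
As $\sqrt{V'}\leq2^{-m'}$, this proves (ii).
\end{proof}

\subsection{The evolution}

Let $u$ be $L$-Lipschitz for the Euclidean distance, and extend it continuously to $[0,1]^2$. Since $u$ and $\ell$ are bounded, so are all the functions $T_tu$ and $\hat T_s\circ T_tu$. In particular, $\D=(0,\infty)\times M$.

Fix $t>0$ and write $w(U,V):=-T_tu(U,V)$. We compare $w$ with the value of a one-dimensional problem on the edge $V=0$:
\[
G(U):=\max_{0\leq U'\leq U}\Bigl(-u(U',0)+t^{1-p}\bigl(F(U)-F(U')\bigr)^p\Bigr).
\]
The function $G$ is continuous. Since $f\geq1$ and $p<1$, taking $U'$ slightly smaller than $U$ shows that
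\begin{align}
G(U)>-u(U,0)\qquad\text{for }U>0.\label{G1}
\end{align}
Let $U_1\leq U_2$, and put $c_0:=p\,t^{1-p}F(1)^{p-1}$. Using a maximizer for $G(U_1)$ as a competitor for $G(U_2)$, we find
\begin{align}
G(U_2)-G(U_1)\geq c_0\bigl(F(U_2)-F(U_1)\bigr).\label{G2}
\end{align}
By Proposition \ref{ell}(iii) and continuity, all $0\leq U'\leq U''\leq U$ satisfy
\begin{align}
w(U,V)\geq-u(U',0)+t^{1-p}\Bigl(F(U'')-F(U')+\sqrt{V(U-U'')}\Bigr)^p.\label{wlow}
\end{align}

\begin{lemma}[Comparison with the edge]\label{edge}
\begin{enumerate}[(i)]
\item On $M$ we have
\[
G(U)\leq w(U,V)\leq G(U)+LV+t^{1-p}\bigl(8\sqrt V\bigr)^p.
\]
\item There is $b\in(0,\frac1{16}]$ such that $w(e,V)=G(e)$ for all $e\in E$ and $V\leq b$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The lower bound is \eqref{wlow} with $U''=U$. The upper bound follows from Proposition \ref{ell}(i) and the subadditivity of $r\mapsto r^p$.

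(ii) By \eqref{G1} and the compactness of $E$, there is $\mu>0$ such that $G(e)\geq-u(e,0)+2\mu$ on $E$. Choose first $\Delta_0>0$ and then $b\in(0,\frac1{16}]$ with
\[
L\Delta_0+t^{1-p}\Delta_0^p\leq\mu,\qquad Lb\leq\mu,\qquad L\sqrt b\leq p\,t^{1-p}\Delta_0^p.
\]
Let $y=(e,V)\in E\times(0,b]$ and $x=(U',V')\leq y$. Put $\Delta:=F(e)-F(U')$, and note that $\Delta\geq e-U'$. Proposition \ref{ell}(ii) and the inequality $(1-r)^p\leq1-pr$ give
\[
\Phi_t(x,y)\leq\Bigl(-u(U',0)+t^{1-p}\Delta^p\Bigr)+\Bigl(LV'-p\,t^{1-p}\Delta^p\sqrt{V'}\Bigr).
\]
If $\Delta\geq\Delta_0$, the first bracket is at most $G(e)$ and the second is at most $0$. If $\Delta\leq\Delta_0$, the first bracket is at most $-u(e,0)+\mu$ and the second is at most $\mu$. In both cases $\Phi_t(x,y)\leq G(e)$. Together with (i), this proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{example}]
We take $b$ from Lemma \ref{edge}.

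(i) Let $y=(e,V)\in E\times(0,b]$. The chronological future of the vertical past ray from $y$ is $\{U>e\}$. On this set, $w\geq G(e)=w(y)$ by Lemma \ref{edge} and \eqref{G2}. So the ray is critical, and $y\in\Sigma_t$ by Corollary \ref{char}.

Now let $y=(U,V)$ with $U\notin E$. By the same corollary, it suffices to show that neither of the two past null rays from $y$ is critical.

The future of the vertical ray contains a sequence converging to $(U,0)$. Along it, $w$ tends to $G(U)$ by Lemma \ref{edge}(i). On the other hand, \eqref{G1} shows that the maximum defining $G(U)$ is attained at some $U'<U$. Since $F$ is Lipschitz near $U$, we have $F(U-r)+\sqrt{Vr}>F(U)$ for small $r>0$. Thus \eqref{wlow} with $U''=U-r$ gives $w(y)>G(U)$. The vertical ray is not critical.

The future of the horizontal ray contains a sequence $z_k\to(0,V)$. Proposition \ref{ell}(i) shows that $\sup_x\ell(x,z_k)\to0$, so
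\[
\limsup_{k\to\infty}w(z_k)\leq H:=\max_{0\leq V'\leq V}\bigl(-u(0,V')\bigr).
\]
By the lower bound in Proposition \ref{ell}(i),
\[
w(y)\geq-u(0,V')+t^{1-p}\bigl(U(V-V')\bigr)^{p/2}\quad\text{for all }V'\in[0,V].
\]
If $H$ is attained at some $V'<V$, this gives $w(y)>H$. If it is attained at $V$, we take $V'=V-r$ and get $w(y)\geq H-Lr+t^{1-p}(Ur)^{p/2}>H$ for small $r$. So the horizontal ray is not critical either.

(ii) Since $(e_j)$ is dense in $E$, the set $O$ contains a point $y=(e_j,V_0)$ with $V_0\leq b$. Let $\Lambda$ be the supremum of $\Omega$ on $\{V\geq V_0\}$, and define $s_O$ by
\[
s_O^{1-p}\Lambda^p=2^{-j}c_0.
\]
Let $0<s\leq s_O$ and $z=(U,V)\geq y$. Then $\ell(y,z)\leq\Lambda\sqrt{U-e_j}$. Lemma \ref{edge}, \eqref{G2} and \eqref{F2} give
\[
T_tu(y)-T_tu(z)\geq G(U)-G(e_j)\geq2^{-j}c_0(U-e_j)^{p/2}\geq s^{1-p}\ell(y,z)^p.
\]
Hence the supremum defining $\hat T_s\circ T_tu(y)$ is attained at $z=y$ and equals $T_tu(y)$. For $y_r:=y-(r,r)$ we have $\ell(y_r,y)\geq r$, and therefore
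\[
\hat T_s\circ T_tu(y_r)\geq T_tu(y)+s^{1-p}r^p=\hat T_s\circ T_tu(y)+s^{1-p}r^p.
\]
As $p<1$, the function $\hat T_s\circ T_tu$ is not Lipschitz on any neighbourhood of $y$.
\end{proof}

\subsection{Proof of Corollaries \ref{dimension} and \ref{cosmo}}

\begin{proof}[Proof of Corollary \ref{dimension}]
Let $E\subseteq[\frac14,\frac34]$ be the symmetric Cantor set whose $k$-th generation, $k\geq 0$, consists of $2^k$ intervals of length
\[
r_k:=\tfrac12\,4^{-k}(k+1)^{-4}.
\]
It is Lebesgue negligible. Each interval of generation $k$ loses one gap, of length at most $r_k$, and
\[
\sum_k2^k\sqrt{r_k}\leq\sum_k(k+1)^{-2}<\infty.
\]
The integral of $\op{dist}(\cdot,E)^{-1/2}$ over a gap $J$ equals $2\sqrt{2|J|}$, so \eqref{gap} holds. The natural probability measure on $E$ gives mass at most $3\cdot2^{-k}$ to an interval of length $r\in(r_{k+1},r_k]$. This is $O(r^\alpha)$ for every $\alpha<\frac12$. By the mass distribution principle, $E\times(0,b]\times\R^{n-2}$ has Hausdorff dimension at least $n-\frac12$ for every $b>0$.

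Let $(M,g)$ be the square from Theorem \ref{example} for this set $E$, and let $\tilde M$ be its product with Euclidean $\R^{n-2}$. The product of a globally hyperbolic spacetime with a complete Riemannian manifold is globally hyperbolic \cite[Section 3.6]{BEE}. Future causal curves in $\tilde M$ project to future causal curves in $M$ of at least the same length, and the slices $M\times\{y'\}$ are isometric to $M$. So $T_t$ and $\hat T_s$ commute with pulling functions back from $M$ to $\tilde M$.

Let $u$ be the pull-back of $-(U+V)$. It is smooth, its gradient is future timelike, and $Tu$ is finite. By Theorem \ref{example}(ii), the regularization fails at $(t,y)$ for every $y\in E\times(0,b]\times\R^{n-2}$, where $b$ depends on $t$. By \eqref{LLprop}, all points where it fails belong to $\Sigma_t$. Finally, $\Sigma_t$ has dimension at most $n-\frac12$ by Theorem \ref{size}.
\end{proof}

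\begin{proof}[Proof of Corollary \ref{cosmo}]
Take $u=0$. Then $\D=(0,\infty)\times M$ and $\tau=(-T_1u)^{1/p}$. By Lemma \ref{basic}(i), the positive function $\tau$ is locally bounded and locally bounded away from $0$. The map $r\mapsto r^{1/p}$ is an increasing diffeomorphism of $(0,\infty)$. Hence $\tau$ is locally semiconvex off $\Sigma:=\Sigma_1(0)$, and it is not Lipschitz near any point of $\Sigma$. The bounds on $\Sigma$ are those of Theorem \ref{size}. In the spacetime $\tilde M$ of the previous proof, $\tau$ is bounded, and $\Sigma$ contains a set $E\times(0,b]\times\R^{n-2}$ by Theorem \ref{example}(i) and Corollary \ref{char}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AGH} L.~Andersson, G.~J.~Galloway and R.~Howard, \emph{The cosmological time function}, Classical Quantum Gravity 15 (1998), 309--322.

\bibitem{BN} S.~M.~Bates and A.~Norton, \emph{On sets of critical values in the real line}, Duke Math. J. 83 (1996), 399--413.

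\bibitem{BEE} J.~K.~Beem, P.~E.~Ehrlich and K.~L.~Easley, \emph{Global Lorentzian Geometry}, 2nd ed., Marcel Dekker, 1996.

\bibitem{Bernard} P.~Bernard, \emph{Existence of $C^{1,1}$ critical sub-solutions of the Hamilton-Jacobi equation on compact manifolds}, Ann. Sci. \'Ecole Norm. Sup. 40 (2007), 445--452.

\bibitem{CCF} P.~Cannarsa, W.~Cheng and A.~Fathi, \emph{Singularities of solutions of time dependent Hamilton-Jacobi equations. Applications to Riemannian geometry}, Publ. Math. IH\'ES 133 (2021), 327--366.

\bibitem{Eschenburg} J.-H.~Eschenburg, \emph{The splitting theorem for space-times with strong energy condition}, J. Differential Geom. 27 (1988), 477--491.

\bibitem{Fathi} A.~Fathi, \emph{Viscosity solutions of the Hamilton-Jacobi equation on a noncompact manifold}, in: Hamiltonian Systems: Dynamics, Analysis, Applications, Cambridge University Press, 2024.

\bibitem{FFR} A.~Fathi, A.~Figalli and L.~Rifford, \emph{On the Hausdorff dimension of the Mather quotient}, Comm. Pure Appl. Math. 62 (2009), 445--500.

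\bibitem{GH} G.~J.~Galloway and A.~Horta, \emph{Regularity of Lorentzian Busemann functions}, Trans. Amer. Math. Soc. 348 (1996), 2063--2084.

\bibitem{GMO} G.~J.~Galloway, R.~J.~McCann and A.~Ohanyan, \emph{Failure of local equi-Lipschitzness for families of Lorentz distances to Cauchy surface foliations}, arXiv:2606.21997.

\bibitem{GRZ} N.~Gigli, F.~Rott and M.~Zanardini, \emph{PDE aspects of the dynamical optimal transport in the Lorentzian setting}, arXiv:2601.13167.

\bibitem{HL} L.~Heidenreich and C.~Lange, \emph{A Hopf-Rinow-type theorem for globally hyperbolic spacetimes}, arXiv:2612.13819.

\bibitem{KS} M.~Kell and S.~Suhr, \emph{On the existence of dual solutions for Lorentzian cost functions}, arXiv:1808.04393.

\bibitem{LL} J.-M.~Lasry and P.-L.~Lions, \emph{A remark on regularization in Hilbert spaces}, Israel J. Math. 55 (1986), 257--266.

\bibitem{Metsch} A.~Metsch, \emph{A Lorentzian Lasry-Lions regularization theorem}, arXiv:2606.23976.

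\bibitem{Metsch2} A.~Metsch, \emph{Semiconvexity of (weak) Kantorovich potentials in the Lorentzian optimal transport problem}, arXiv:2511.05227.

\bibitem{Minguzzi} E.~Minguzzi, \emph{A Cauchy Busemann function approach to the geometry of cosmological spacetimes with applications to Bartnik's conjecture}, arXiv:2610.17092.

\bibitem{ONeill} B.~O'Neill, \emph{Semi-Riemannian Geometry with Applications to Relativity}, Academic Press, 1983.

\end{thebibliography}

\end{document}
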